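# Partial Order Embedding with Extra Dimensions: Doubly Exponential Diameter and ∃ℝ-Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what is gained by embedding distance comparisons in more dimensions than they require. Any partial order over the distances among $n$ objects can be realized in $\mathbb{R}^{n-1}$ with unit margins and polynomial diameter. We exhibit $n$ points in the plane whose distance order requires diameter $2^{2^{\Omega(n)}}$ in every dimension up to $cn/\log n$, for a constant $c>0$. This is tight, since diameter $2^{2^{O(n)}}$ is already attainable in the plane.

Using the same construction, we show that it is $\exists\mathbb{R}$-hard to distinguish constraints that can be satisfied in the plane from constraints that cannot be satisfied in $n^c$ dimensions, even if all constraints are triplets.

## 1. Introduction

Similarity judgments often come as comparisons: objects $i$ and $j$ are more alike than $k$ and $\ell$. To be useful, an embedding of such data should have low dimension. It should also satisfy each comparison by a margin that is not negligible relative to its diameter, since otherwise it cannot be stored or computed with reasonable precision.

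McFee and Lanckriet (2009) treat these requirements separately. They prove that every consistent set of comparisons has a unit-margin embedding in $\mathbb{R}^{n-1}$ of diameter $O(n^{3/2})$, and they impose their bound as a constraint in their semidefinite programs. They also prove that minimizing the dimension exactly is NP-hard.

It is natural to hope for a compromise. If the data come from a low-dimensional space, then a moderate number of extra dimensions might restore a reasonable margin, and with it a short description of the embedding. We show that this fails in the worst case, and our contribution has two parts.

First, we determine the worst-case diameter of planar data in almost all dimensions. It is $2^{2^{\Theta(n)}}$ for every dimension from $2$ to $cn/\log n$, even when all comparisons are given and none is noisy. In particular, any algorithm that outputs rational coordinates in this range needs exponential time just to write them down. This conclusion uses no complexity assumption.

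Second, we show that approximating the minimum dimension within a polynomial factor is as hard as deciding the existential theory of the reals. Unless $\mathrm{NP}=\exists\mathbb{R}$, the approximate problem therefore has no short certificates of any kind.

Section 2 states the problem and introduces two small constraint graphs. Section 3 combines them to prove the diameter bound, and Section 4 adapts the construction to triplets. Section 5 proves the hardness result.

### 1.1. Related work

Embedding from comparisons goes back to non-metric multidimensional scaling (Kruskal, 1964). Arbitrary orders may need dimension $\Omega(n)$ (Bilu & Linial, 2005), and $m$ consistent comparisons can always be satisfied in dimension $O(\sqrt m)$ (Avdiukhin et al., 2024). Arvanitakis et al. (2026) show that accuracy can collapse when the dimension is a constant factor *below* that of the data. Our concern is the opposite regime.

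The closest results are the doubly exponential coordinate bounds for order types (Goodman et al., 1990), disk graphs (McDiarmid & Müller, 2013), and sphere and dot product graphs (Kang & Müller, 2012). Peters (2017) proves such a bound, together with $\exists\mathbb{R}$-completeness, for Euclidean preferences, which are a form of triplet constraints. In these works the representation has the same fixed dimension as the data. We know of no earlier doubly exponential bound that allows the dimension to grow with $n$ while the data stay planar.

Stade (2026) and Dorfer et al. (2026) prove $\exists\mathbb{R}$-hardness of approximation with constant gaps in the number of satisfied constraints. Our gap is in the dimension, and it is polynomial. Guruswami et al. (2026) use moment matrices to obtain subpolynomial rank gaps over finite fields from NP-complete problems.

Several of our ingredients are borrowed.

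- The repeated squaring in Section 3.3 follows Khachiyan's example of a semidefinite program with large solutions (see Pataki & Touzov, 2024).
- Our ladders are discrete curves with increasing chords (Rote, 1994).
- The braces in Section 5.3 are standard in the theory of linkages (Kapovich & Millson, 2002).
- Section 5.2 uses the flat extension argument of Curto and Fialkow (1996).
- Section 5.1 decodes short local lists, in the spirit of Barto and Kozik (2022), by classical polynomial fingerprinting. Polynomial encodings of an assignment also underlie recent polynomial gaps for lattice problems (e.g., Hair & Sahai, 2026).

### 1.2. Preliminaries

Let $\mathcal X$ be a set of $n$ objects. A partial order $\mathcal C$ is given by a DAG whose vertices are unordered pairs of objects, and we write its edges as $(i,j)<(k,\ell)$. A constraint is a *triplet* if its two pairs share an object.

For $g:\mathcal X\to\mathbb R^D$, put $d(i,j)=\|g(i)-g(j)\|^2$. The map $g$ *satisfies* $\mathcal C$ if $d(i,j)<d(k,\ell)$ for every constraint. It has *unit margins* if $d(i,j)+1\le d(k,\ell)$ for every constraint. We call $\mathcal C$ *planar* if it can be satisfied in $\mathbb R^2$. Throughout, $D\ge2$, and we write $i$ for $g(i)$ in vector expressions. Expanding the squares gives

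$$d(u,v')-d(u,v)+d(u',v)-d(u',v')=2\langle u'-u,\;v'-v\rangle. \tag{1}$$

We use one result from real algebraic geometry.

**Fact 1.1** (Basu & Roy, 2010). *There is a constant $\gamma$ with the following property. Let $S\subseteq\mathbb R^k$ be defined by $s$ non-strict polynomial inequalities of degree at most $3$, with integer coefficients of at most $\tau$ bits. Then the ball about the origin of radius $2^{(\tau+s)2^{\gamma k}}$ meets $S$ if $S$ is nonempty, and contains $S$ if $S$ is bounded.*

## 2. Embedding in bounded dimension

### 2.1. Problem statement

Let $\operatorname{span}_D(\mathcal C)$ be the least diameter of a unit-margin embedding of $\mathcal C$ in $\mathbb R^D$. It is non-increasing in $D$. The bound of McFee and Lanckriet gives $\operatorname{span}_{n-1}(\mathcal C)=O(n^{3/2})$. At the other extreme we have the following.

**Lemma 2.1.** *If $\mathcal C$ is planar, then $\operatorname{span}_D(\mathcal C)\le 2^{2^{O(n)}}$ for all $D\ge 2$.*

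*Proof.* The unit-margin embeddings in the plane are defined by at most $n^4$ quadratic inequalities in $2n$ variables. One exists, by scaling a satisfying map. Apply Fact 1.1. □

To prove a matching lower bound, we need constraints that keep their meaning in high dimensions. We use two kinds.

### 2.2. Windows

A *window* on a set $E$ of pairs consists of four new objects $u,u',v,v'$ and the constraints

$$(u',v')<(u',v),\qquad (u,v)<e<(u,v')\quad\text{for all } e\in E.$$

We call $(u,u')$ and $(v,v')$ its *sides*.

**Lemma 2.2.**

*(a) If $g$ satisfies a window, in any dimension, then the values $d(e)$, $e\in E$, lie in an interval of length at most $2\|u-u'\|\,\|v-v'\|$.*

*(b) Let $\ell\ge1$ and $0<a,b\le1$. Suppose that in a planar placement $|d(e)-\ell|<ab/2$ for all $e\in E$. Then the window can be satisfied in the plane with sides of lengths $a$ and $b$, and with $d(u,v)=\ell-ab/2$.*

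*Proof.* For (a), the first constraint and (1) give $d(u,v')-d(u,v)<2\langle u'-u,v'-v\rangle$. Apply Cauchy–Schwarz.

For (b), let $X^2=\ell-(a^2+b^2)/4$, and place

$$u=(0,0),\quad u'=(0,a),\quad v=\left(X,\tfrac{a-b}2\right),\quad v'=\left(X,\tfrac{a+b}2\right).$$

Then $d(u,v)=d(u',v')=\ell-ab/2$ and $d(u,v')=d(u',v)=\ell+ab/2$. □

The four points in (b) may be moved together by any rigid motion.

### 2.3. Ladders

A *ladder* consists of objects $y_0,\dots,y_M$ and the constraints

$$(y_i,y_j)<(y_i,y_k),\quad (y_j,y_k)<(y_i,y_k)\qquad(i<j<k),$$
$$(y_0,y_t)<(y_t,y_{t+1})\qquad(1\le t<M).$$

The first line is the encoding of betweenness used by McFee and Lanckriet. For any $\rho>0$, the ladder is satisfied on a line by $y_t=\rho(2^t-1)$.

**Lemma 2.3.** *If $g$ satisfies a ladder in $\mathbb R^D$, then*

$$d(y_0,y_M)\ \ge\ \frac1{2D+2}\left(1+\frac1{2D+2}\right)^{M-1}d(y_0,y_1).$$

*Proof.* Fix $1\le T\le M$, and define

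$$H_{st}=d(y_s,y_{t+1})-d(y_s,y_t),\qquad 0\le s,t<T.$$

Each column is an affine function of $g(y_s)$, so $H$ has rank at most $D+1$. In row $s$, the entries with $t<s$ are negative and the others are positive. Their absolute values therefore sum to $d(y_s,y_0)+d(y_s,y_T)\le2d(y_0,y_T)$, which bounds every eigenvalue of $H$. Hence

$$\sigma_T:=\sum_{s<T}d(y_s,y_{s+1})=\operatorname{Tr}H\le(2D+2)\,d(y_0,y_T). \tag{2}$$

For $T<M$, the last family of constraints gives $\sigma_{T+1}>\sigma_T+d(y_0,y_T)\ge(1+\frac1{2D+2})\sigma_T$. Iterate from $\sigma_1=d(y_0,y_1)$, and apply (2) with $T=M$. □

We fix $M=O(D\log D)$ large enough that Lemma 2.3 gives

$$\|y_M-y_0\|\ge14\sqrt D\,\|y_1-y_0\|. \tag{3}$$

## 3. A matching diameter bound

The main step is to force three objects to be almost exactly collinear in $\mathbb R^D$. We use $D+1$ congruent triples, and constrain them so that their deviations from collinearity are nearly orthogonal. Since $\mathbb R^D$ has no room for $D+1$ orthogonal directions, the deviations must be small. One straight triple then supports any number of squaring steps, at a cost of five objects each.

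### 3.1. The constraint graph

Fix a ladder. We use three terms.

- A pair is made *short* by constraining it below $(y_0,y_1)$.
- A set of pairs is *tied* by adding a window on it and making both sides short.
- A triple $(A,O,B)$ is made a *rod* by putting $(A,O)$ and $(O,B)$ in a set $U_1$, and $(A,B)$ in a set $U_4$. Its *bend* under $g$ is the vector $\kappa=A-2O+B$.

---

**Algorithm 1** The constraint graph $\mathcal C(D,J)$

**Input:** dimension $D\ge2$, number of squaring steps $J$

1. *Rods.* For $0\le i\le D$, create a rod $P_i=(p_{i,-1},p_{i,0},p_{i,1})$. Write $(A,O,B)$ for $P_0$. Create a ladder with $y_0=O$. Tie $U_1$, and tie $U_4$.

2. *Links.* For each $\Delta=1,\dots,D$, create new objects $s_0,s_1,t_0,t_1,t_2,t_3$. Make $(s_0,s_1)$ and each $(t_\beta,t_{\beta+1})$ short. For each $k=0,\dots,4$, tie the set
$$E_{\Delta,k}=\{(s_\alpha,t_\beta):\alpha+\beta=k\}\ \cup\ \{(p_{i,r},p_{i+\Delta,r'}):0\le i\le D-\Delta,\ (r-r')^2=k\}.$$

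3. *Chain.* Create $q_0,\dots,q_J$, with $(O,y_M)<(O,q_0)$ and $(O,q_J)<(O,A)$. For each $j<J$, add a window on
$$\{(O,A),(O,B),(q_j,A),(q_j,B)\},$$
make its side $(u,u')$ short, and add $(v,v')<(O,q_{j+1})$.

---

The graph has $O(D\log D)+5J$ objects, and it can be listed in time polynomial in $D$ and $J$.

**Lemma 3.1.** *$\mathcal C(D,J)$ is planar, and in particular acyclic.*

*Proof.* Put $\xi_0=2^M\rho$ and $\xi_{j+1}=16\xi_j^2/\rho$. The ratios $\xi_j/\rho$ increase with $j$ and do not depend on $\rho$. Choose $\rho$ so that $\xi_J=1/2$, and let $L=6/\rho$. Place

$$y_t=(\rho(2^t-1),0),\qquad p_{i,r}=(iL,r),\qquad q_j=(\xi_j,0).$$

By Lemma 2.2(b) with $a=b=\rho/2$, a set can be tied whenever its squared lengths differ from some $\ell\ge1$ by less than $\rho^2/8$. This covers $U_1$ and $U_4$.

For link $\Delta$, place

$$s_\alpha=\left(-\frac{\alpha}{2\Delta L},0\right),\qquad t_\beta=\left(\Delta L+\frac\beta{2\Delta L},0\right).$$

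Its short pairs have length less than $\rho$. Every pair in $E_{\Delta,k}$ has squared length $\Delta^2L^2+k$ or $\Delta^2L^2+k+k^2/(2\Delta L)^2$. The last term is at most $4/L^2=\rho^2/9$, so this set can be tied.

In step $j$ of the chain, the four squared lengths are $1$ or $1+\xi_j^2$. Apply Lemma 2.2(b) with $\ell=1$, $a=\rho/2$ and $b=\xi_{j+1}/2$, so that $ab/2=2\xi_j^2$. Finally, $\rho(2^M-1)<\xi_0$ and $\xi_J<1$. □

### 3.2. Straightness

Let $g$ satisfy $\mathcal C(D,J)$ in $\mathbb R^D$, and put $h=\|y_1-y_0\|$. Short pairs have length less than $h$, so $h>0$. By Lemma 2.2(a), the squared lengths in any tied set lie within $h^2$ of a common value.

**Lemma 3.2.** *The bend of every rod has norm at most $7\sqrt D\,h$.*

*Proof.* Fix $\Delta$, and choose $F_k$ within $h^2$ of every squared length in $E_{\Delta,k}$. For $\beta=0,1,2$, let $G_\beta=F_{\beta+2}-2F_{\beta+1}+F_\beta$. Applying (1) to the short pairs $(s_0,s_1)$ and $(t_\beta,t_{\beta+1})$ gives $|G_\beta|\le2h^2+4h^2$. Therefore

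$$|F_4-4F_1+3F_0|=|G_2+2G_1+3G_0|\le36h^2.$$

Let $\kappa_i$ be the bend of $P_i$, and let $(\omega_{-1},\omega_0,\omega_1)=(1,-2,1)$. These weights sum to zero, so

$$\langle\kappa_i,\kappa_{i+\Delta}\rangle=-\frac12\sum_{r,r'}\omega_r\omega_{r'}\,d(p_{i,r},p_{i+\Delta,r'}).$$

Replacing each squared length by $F_{(r-r')^2}$ changes the right side by at most $8h^2$, and turns it into $-(3F_0-4F_1+F_4)$. Thus

$$|\langle\kappa_i,\kappa_j\rangle|\le44h^2\qquad(i\ne j). \tag{4}$$

The Gram matrix of $\kappa_0,\dots,\kappa_D\in\mathbb R^D$ is singular. By Geršgorin's theorem, $\|\kappa_i\|^2\le44Dh^2$ for some $i$.

Any rod $(A',O',B')$ has $\|\kappa\|^2=2d(A',O')+2d(O',B')-d(A',B')$. Since $U_1$ and $U_4$ are tied, this quantity differs by at most $10h^2$ between any two rods. Finally, $44D+10\le49D$. □

The proof also covers any further rods that are added to $U_1$ and $U_4$. We use this in Section 5.

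### 3.3. Repeated squaring

**Lemma 3.3.** $\|A-O\|\ge2^{2^J}h$.

*Proof.* Let $z_j=\|q_j-O\|$. By (3), $z_0\ge14\sqrt D\,h$. Suppose that $j<J$ and $z_j\ge14\sqrt D\,h$. Then $\|\kappa_0\|\le z_j/2$ by Lemma 3.2, so

$$d(q_j,A)-d(O,A)+d(q_j,B)-d(O,B)=2z_j^2-2\langle q_j-O,\kappa_0\rangle\ge z_j^2.$$

The sides of the $j$th window have lengths less than $h$ and $z_{j+1}$. By Lemma 2.2(a), the left side is at most $4hz_{j+1}$. Hence

$$\frac{z_{j+1}}{4h}\ge\left(\frac{z_j}{4h}\right)^2.$$

Since $z_j/(4h)\ge2$, we have $z_{j+1}\ge z_j$, and the induction continues. We conclude that $\|A-O\|>z_J\ge4h\cdot2^{2^J}$. □

**Theorem 3.4.** *There is $c>0$ such that, for all large $n$, there are $n$ points in the plane with distinct distances whose total order $\mathcal C$ satisfies*

$$\operatorname{span}_D(\mathcal C)\ge2^{2^{\lfloor n/10\rfloor}}\qquad\text{for all } 2\le D\le cn/\log n.$$

*Throughout this range, the largest value of $\operatorname{span}_D$ over planar partial orders on $n$ objects is $2^{2^{\Theta(n)}}$.*

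*Proof.* It suffices to treat $D=\lfloor cn/\log n\rfloor$. Let $J=\lfloor n/10\rfloor$. For small $c$, the graph $\mathcal C(D,J)$ has at most $n$ objects. Pad the placement of Lemma 3.1 to $n$ points, and perturb it so that all points and all distances are distinct. The constraints are strict, so a small enough perturbation preserves them. The resulting total order $\mathcal C$ then contains $\mathcal C(D,J)$.

In a unit-margin embedding $h\ge1$, because some pair is constrained below $(y_0,y_1)$. Lemma 3.3 gives the lower bound, and Lemma 2.1 gives the upper bound. □

**Corollary 3.5.** *Every rational map that satisfies this order in dimension $D\le cn/\log n$, with or without margins, has a coordinate of $2^{\Omega(n)}$ bits.*

*Proof.* Suppose that all numerators and denominators are at most $2^b$ in absolute value. A comparison involves at most $4D$ coordinates, so unequal squared distances differ by at least $2^{-8bD}$. Scaling by $2^{4bD}$ gives unit margins and diameter $2^{O(bD)}$. Apply Theorem 3.4. □

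The theorem holds however the embedding is parameterized. For example, the multi-kernel algorithm of McFee and Lanckriet learns one positive semidefinite matrix $W^{(p)}$ per kernel, and its output has dimension at most $\sum_p\operatorname{rank}W^{(p)}$. On our instance, a solution with unit margins and zero slack has total rank above $cn/\log n$, for any choice of kernels. This remains true if their diameter bound is relaxed to $2^{\operatorname{poly}(n)}$.

## 4. Triplet constraints

Many applications provide only triplets. Call a constraint *local* in a planar placement if its four objects have diameter at most $\Lambda$ times the length of its longer pair. Here $\Lambda$ is a sufficiently large absolute integer constant.

**Lemma 4.1.** *A constraint that is satisfied and local in a planar placement can be replaced by a fixed number of new objects and triplets. The triplets imply the constraint, and the placement extends to satisfy them.*

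*Proof.* Let the constraint be $(i,j)<(k,\ell)$, and put $\lambda=\|k-\ell\|$. Join $j$ to $k$ by a path of $2\Lambda+3$ edges through new objects. Require lengths to increase from $(i,j)$, along the path, to $(k,\ell)$. These requirements are triplets.

Choose increasing edge lengths strictly between $\max(\|i-j\|,\lambda/2)$ and $\lambda$. No edge is longer than the sum of the others, so a planar path with these lengths can span any distance from zero to their total. The total exceeds $\Lambda\lambda\ge\|j-k\|$. □

Algorithm 1 compares short pairs that lie far apart, so it is not local. We repair this by giving each location its own ladder.

**Theorem 4.2.** *There is $c>0$ such that, whenever $2\le D\le c\sqrt{n/\log n}$, some planar set of triplets on $n$ objects has $\operatorname{span}_D\ge2^{2^{cn/D}}$.*

*Proof.* Keep the rods $P_i$ and their placement. Call the objects $p_{i,r}$ *sites*, and call the three sites of $P_i$ *cluster $i$*. Make the following changes.

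- Each site $O$ receives its own ladder with $y_0=O$, a new rod $(A,O,B)$, and a chain on that rod. These are placed as translates of the placement in Lemma 3.1.
- Each cluster has its own tied sets $U_1,U_4$, which contain the pairs of its four rods.
- Each pair $i<j$ has its own link with $\Delta=j-i$, involving only the rods $P_i,P_j$. It is translated so that $s_0$ and $t_0$ lie at $p_{i,0}$ and $p_{j,0}$.

Next, move each window rigidly so that both of its sides lie within $\rho$ of a site. For $U_1$ and $U_4$, use two sites of the cluster at distance $1$ and $2$, respectively. For a link, use $p_{i,0}$ and $p_{j,0}$, noting that $\|u-v\|$ is within $\rho/3$ of $\Delta L$. For a chain at $O$, put $v$ at $O$ and $u$ near an adjacent site. This is possible because $1-\|u-v\|\le2\xi_j^2\le\rho/16$.

Every short pair now lies within $\rho$ of a site, and we constrain it below the first step of that site's ladder. All constraints are then triplets or local. Only $O(D^2+DJ)$ of them are not triplets, and we replace these by Lemma 4.1. The result is planar and has $O(D^2\log D+DJ)$ objects.

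Let $g$ satisfy it in $\mathbb R^D$. Let $h_i>0$ be the largest first step among the three ladders of cluster $i$. Every error term in the proof of (4) came from Cauchy–Schwarz, applied to one short pair at each end of a link. The same calculation now gives $|\langle\kappa_i,\kappa_j\rangle|\le44h_ih_j$. Geršgorin's theorem, applied to the Gram matrix of the vectors $\kappa_i/h_i$, yields a cluster with $\|\kappa_i\|^2\le44Dh_i^2$.

Set $h=h_i$. The ties of this cluster hold to within $h^2$, so all of its rods satisfy Lemma 3.2. At a site whose first step equals $h$, the proof of Lemma 3.3 applies unchanged. Unit margins give $h\ge1$, and we can take $J=\Omega(n/D)$. □

## 5. Hardness in $\mathbb R^D$

Large coordinates do not by themselves prevent an algorithm from estimating the minimum dimension. We now show that this task is also hard. Recall that $\exists\mathbb R\supseteq\mathrm{NP}$ is the class of problems reducible in polynomial time to the real solvability of polynomial equations and inequalities. The following problem is complete for it.

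**Definition 5.1** (ETR-INV (Abrahamsen et al., 2022)). Given equations of the forms $x=1$, $x+y=z$ and $xy=1$, is there a solution with all variables in $[1/2,2]$?

For each variable $x$, add a new variable $x'$ and the equation $(2x-1)(2-x)=x'^2$. This gives a system $\Phi$ in variables $x_1,\dots,x_m$ that is solvable over $\mathbb R$ exactly when the answer is yes. Each equation has degree at most two and at most three variables, and all solutions lie in $[-2,2]^m$.

We first turn $\Phi$ into equations on vectors that gain no solvability from extra dimensions. We then enforce those equations with rods.

### 5.1. Short lists

Let $T=mD^2$. For $t=1,\dots,T$, extend $\Phi$ by new variables and equations

$$\varphi_{1,t}=x_1,\qquad\varphi_{i,t}=t\,\varphi_{i-1,t}+x_i\quad(2\le i\le m).$$

Call the result $\Phi'$. The variables $x_i$ and $\varphi_{i,t}$ have *level* $i$.

**Lemma 5.2.** *Suppose that each set $S$ of at most five variables of $\Phi'$ has a nonempty list $L_S\subset\mathbb R^S$ of at most $D$ points. Suppose also that $L_S$ projects onto $L_{S'}$ whenever $S'\subseteq S$, and that its points satisfy every equation whose variables lie in $S$. Then $\Phi$ is solvable.*

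*Proof.* Let $K$ be a set of at most two variables of level at most $i$. Say that $K$ *decodes level $i$* if, for each variable $w$ of level at most $i$, a point of $L_{K\cup\{w\}}$ is determined by its restriction to $K$. In that case each $\lambda\in L_K$ extends to an assignment $\alpha_\lambda$ of all such variables.

This assignment satisfies every equation among those variables. Indeed, $\lambda$ extends to a point of the list on $K$ together with the variables of the equation. By projection, that point agrees with $\alpha_\lambda$.

It therefore suffices to decode level $m$. We show by induction that each level is decoded by a single variable. The variable $x_1$ decodes level $1$.

Suppose that $w_0$ decodes level $i-1$, and let $K=\{w_0,x_i\}$. Then $K$ decodes level $i$. For earlier variables this follows by projection, and for $\varphi_{i,t}$ it follows from the list on $K\cup\{\varphi_{i-1,t},\varphi_{i,t}\}$. For $\lambda\in L_K$,

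$$\alpha_\lambda(\varphi_{i,t})=\sum_{j\le i}\alpha_\lambda(x_j)\,t^{\,i-j}.$$

The coefficients on the right determine $\alpha_\lambda$, and hence $\lambda$. So these are at most $D$ distinct polynomials in $t$, each of degree less than $m$. Some $t\le T$ gives them pairwise distinct values.

For this $t$, the value of $\varphi_{i,t}$ determines $\lambda$. Using the lists on $K\cup\{\varphi_{i,t},w\}$, we see that it determines every $w$ of level at most $i$. Thus $\varphi_{i,t}$ decodes level $i$. □

### 5.2. Vector systems

Let $\mathcal M$ be the set of monomials of degree at most $D+2$ that involve at most five variables of $\Phi'$. Its size is polynomial in $m$ and $D$.

**Lemma 5.3.** *Let $\pi:\mathcal M\to\mathbb R^D$, extended linearly, satisfy:*

*(i) $\pi(1)\ne0$;*

*(ii) $\langle\pi(\mu),\pi(\nu)\rangle$ depends only on the product $\mu\nu$;*

*(iii) $\pi(\psi)=0$ for every equation $\psi=0$ of $\Phi'$.*

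*Then $\Phi$ is solvable.*

*Proof.* Fix a set $S$ of at most five variables, and consider polynomials in $S$. If $\deg f\le D$, $\pi(f)=0$ and $x\in S$, then

$$\|\pi(xf)\|^2=\langle\pi(f),\pi(x^2f)\rangle=0. \tag{5}$$

Let $V_r$ be the image under $\pi$ of the polynomials of degree at most $r$. Since $\dim V_0=1$, we have $V_r=V_{r+1}=:V$ for some $r\le D-1$. By (5), the rule $X_x\pi(f)=\pi(xf)$ for $\deg f\le r$ defines a linear operator on $V$.

The same formula holds whenever $\deg f\le D$ and $\pi(f)\in V$. To see this, apply (5) to $f-f'$, where $\deg f'\le r$ and $\pi(f')=\pi(f)$. By induction on the degree, $\pi(f)\in V$ for every $f$ of degree at most $D$.

The operators $X_x$ are symmetric by (ii). They commute, because $X_xX_{x'}\pi(f)=\pi(xx'f)$ for $\deg f\le r$. Hence $\pi(f)=f(X)\pi(1)$ for $\deg f\le D$. Expanding $\pi(1)$ in a joint orthonormal eigenbasis gives a nonzero positive measure $\theta_S$ on $\mathbb R^S$, with at most $D$ atoms, such that

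$$\langle\pi(f),\pi(f')\rangle=\int ff'\,\mathrm d\theta_S\qquad(\deg f,\deg f'\le D).$$

Let $L_S$ be its support. For an equation $\psi=0$ in the variables $S$, we have $\int\psi^2\,\mathrm d\theta_S=0$, so the equation holds on $L_S$.

If $S'\subseteq S$, then $\theta_{S'}$ and the marginal of $\theta_S$ have the same moments up to degree $2D$. Their supports together have at most $2D$ points, and polynomials of this degree interpolate any function on those points. The two measures are therefore equal, so $L_S$ projects onto $L_{S'}$. Apply Lemma 5.2. □

A *vector system* has unknown vectors, one of which, $w_*$, must have norm $1$. Its equations have the form $w_a+w_b=w_c$ or $\|w_a\|=\|w_b\|$, and the second kind does not involve $w_*$. A solution is *small* if every unknown other than $w_*$ has norm at most $1/2$.

**Lemma 5.4.** *In time polynomial in $|\Phi|$ and $D$, one can build a vector system with the following properties. If $\Phi$ is solvable, the system has a small solution in $\mathbb R^2$. If the system has a solution in $\mathbb R^D$, then $\Phi$ is solvable.*

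*Proof.* Take an unknown $\pi(\mu)$ for each $\mu\in\mathcal M$. Impose $\pi(1)=2^{-N}w_*$ by $N$ doubling equations. Condition (iii) consists of linear relations with polynomially bounded integer coefficients, so it can be written with sums and intermediate unknowns.

For (ii), the equation $\langle\pi(\mu),\pi(\nu)\rangle=\langle\pi(\mu'),\pi(\nu')\rangle$ is equivalent to $\|a\|^2+\|b\|^2=\|a'\|^2+\|b'\|^2$, where

$$a=\pi(\mu)+\pi(\nu),\quad a'=\pi(\mu)-\pi(\nu),\quad b=\pi(\mu')-\pi(\nu'),\quad b'=\pi(\mu')+\pi(\nu').$$

Add an unknown $r$ with $\|r\|=\|b\|$ and $\|a+r\|=\|a-r\|$. These conditions force $\|a+r\|^2=\|a\|^2+\|b\|^2$, and they can always be met in the plane. Add $r'$ in the same way for $a',b'$, and require $\|a+r\|=\|a'+r'\|$.

A solution in $\mathbb R^D$ satisfies the hypotheses of Lemma 5.3. Conversely, a solution of $\Phi$ extends to a solution $x$ of $\Phi'$ whose entries are at most $2mT^m$ in absolute value. Set $\pi(\mu)=2^{-N}\mu(x)\,w_*$. For a polynomially large $N$, this extends to a small planar solution. □

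### 5.3. From vector systems to comparisons

**Lemma 5.5.** *Given a vector system and $D$, one can build an acyclic set of triplets in time polynomial in $D$ and the size of the system, with the following properties. If the system has a small planar solution, the triplets are planar. If the triplets can be satisfied in $\mathbb R^D$, the system has a solution in $\mathbb R^D$.*

*Proof.* We first allow general constraints. Split each norm equation into two inequalities. For each inequality $\|w_a\|\le\|w_b\|$, add unknowns $\eta,w'$ and the equation $w_b+\eta=w'$.

Start from $\mathcal C(D,J)$, with $J$ chosen below. Let $O$ represent the origin, let $A$ represent $w_*$, and create an object for every other unknown $w$. Add the constraint $(O,w)<(O,A)$ for each of these objects. For each inequality, make $(O,\eta)$ short and add $(O,w_a)<(O,w')$.

*Sums.* A *brace* consists of two rods $(P,Q,R)$ and $(P',Q',R')$, with $(P,P')$, $(Q,Q')$ and $(R,R')$ added to $U_1$. Suppose that both bends vanish and these three pairs have unit length. Then the unit vector $Q'-Q$ is the average of the unit vectors $P'-P$ and $R'-R$, so all three are equal.

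To *join* $(P,P')$ to $(\tilde P,\tilde P')$, add a brace starting from each pair. All other objects in the two braces are new, and the braces share $Q$ and $Q'$. When all bends vanish and all pairs in $U_1$ have unit length, this forces $P'-P=\tilde P'-\tilde P$. In the plane, two equal unit vectors can be joined whenever $\|P-\tilde P\|\le2$, by choosing $Q$ at distance $1$ from both tails.

For each equation $w_a+w_b=w_c$, create objects $Z,\tilde Z$. Join $(O,Z)$ to $(w_b,\tilde Z)$, and join $(Z,w_a)$ to $(\tilde Z,w_c)$. When both joins hold exactly, $w_c-w_b=w_a-O$.

*Acyclicity.* Give each pair of $\mathcal C(D,J)$ its squared length from Lemma 3.1. Give the new pairs of $U_1$ and $U_4$ the values $1$ and $4$. Give each $(O,\eta)$ the value $0$, each $(O,w')$ the value $1/2$, and each remaining $(O,w)$ the value $1/4$. Every constraint goes from a smaller value to a larger one.

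*Planarity.* Rotate a small planar solution so that $w_*=A-O$ in the placement of Lemma 3.1. Let each $\eta$ have length $\rho/2$ and point along $w_b$, or in any direction if $w_b=0$. For each sum, choose $Z$ at distance $1$ from both $O$ and $w_a$, and put $\tilde Z=Z+w_b$. The joins can then be placed exactly, and all constraints hold.

*Soundness.* Let $g$ satisfy the constraints in $\mathbb R^D$. Translate and scale so that $O=0$ and $\|A\|=1$. By Lemma 3.3, $h\le2^{-2^J}$. Consider the following exact system $\Sigma$ in the positions of $A$ and the new objects:

- $(O,A)$ and all new pairs of $U_1$ have squared length $1$;
- all new rods have $\|\kappa\|^2\le0$;
- each inequality has $\|\eta\|^2\le0$ and $\|w_a\|^2\le\|w'\|^2$.

A solution of $\Sigma$ solves the vector system. Write $\Sigma$ as quadratic inequalities $f_1,\dots,f_s\le0$ in $k$ real variables, with bounded integer coefficients. This system does not depend on $J$.

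By Lemmas 2.2 and 3.2, the map $g$ satisfies $f_l\le49Dh^2$ for every $l$. Each new object is an unknown, or is connected to an unknown or to $O$ by at most three pairs of $U_1$. All positions in $\Sigma$ therefore have norm at most $7$ under $g$.

Suppose that $\Sigma$ has no solution. Let $\mathcal B$ be the compact set on which all these positions have norm at most $7$. Then $\max_lf_l$ has a positive minimum on $\mathcal B$, so the set

$$\{(x,t):\ x\in\mathcal B,\ t\ge0,\ t\,f_l(x)\le1\text{ for all }l\}$$

is bounded. It contains a point with $t=1/(49Dh^2)$. Fact 1.1 now gives

$$2^{2^{J+1}}\le h^{-2}\le49D\cdot2^{O(s+k)\,2^{\gamma(k+1)}}.$$

This is false when $J$ is a sufficiently large constant multiple of $s+k$. For that choice of $J$, the system $\Sigma$ is solvable.

*Triplets.* Start instead from the graph in Theorem 4.2. Attach a copy of the new objects and constraints at every site, using that site's ladder and rod, and its cluster's sets $U_1,U_4$. The new constraints are triplets, or are local in the placement above. Replacing them as in Lemma 4.1 requires no coordinates. It only subdivides edges of the DAG, so it preserves acyclicity. Finally, the proof of Theorem 4.2 supplies a site at which Lemmas 3.2 and 3.3 both hold, and the soundness argument applies there. □

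**Theorem 5.6.** *There is $c>0$ such that it is $\exists\mathbb R$-hard, under polynomial-time many-one reductions, to distinguish the following cases for an acyclic set of triplets on $n$ objects:*

1. *it can be satisfied in $\mathbb R^2$;*
2. *it cannot be satisfied in any dimension up to $\max(2,n^c)$.*

*Proof.* Let $D\ge2$ be the length of the ETR-INV instance, and apply Lemmas 5.4 and 5.5. A yes-instance gives planar triplets. A no-instance gives triplets that cannot be satisfied in $\mathbb R^D$. The number of objects is polynomial in $D$, so $D\ge n^c$ for an absolute constant $c>0$. □

Satisfiability in a given dimension is itself in $\exists\mathbb R$. So approximating the minimum dimension within a factor $n^c/2$ is, up to polynomial-time reductions, as hard as computing it exactly.

## 6. Conclusion

We have shown that the worst-case diameter of planar comparison data stays at $2^{2^{\Theta(n)}}$ in all dimensions up to order $n/\log n$, although it is polynomial in dimension $n-1$. The reason is that comparisons can force collinearity in a space of much higher dimension than the data. The same mechanism makes polynomial approximation of the dimension $\exists\mathbb R$-hard.

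Our results concern embeddings that satisfy every constraint. We have not determined the diameter for dimensions between $n/\log n$ and $n-1$, or the sharp bound for triplets. We also do not know whether the exponent in Theorem 5.6 can be taken close to $1$.
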